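# Minimax Error of the Parametric BTL Model for Every Questionnaire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bradley–Terry–Luce (BTL) model with $d_\theta$ utility parameters and a fixed questionnaire. Known guarantees match the minimax error in the queried log odds only up to a logarithm, and only after a burn-in that is polynomially larger than $d_\theta$. We ask what this error is when no burn-in is assumed. For a fixed dynamic range, we show that it has order $\min\{\gamma,1\}$ for every identifiable questionnaire, where $\gamma$ is the Gaussian width of the whitened query vectors. The upper bound comes from a convex estimator that gives each response an independent exponential margin. The margins turn the relevant responses into fair signs, so the error equals an exactly symmetric random vector outside an exponentially unlikely event. A one-step update attains the Cramér–Rao bound for every contrast whenever $\gamma\to0$, that is, whenever the queried log odds can be estimated consistently at all. Under bounded coherence, order $d_\theta\log d_\theta$ responses suffice to come within a fixed factor of that bound, and this order is optimal.

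## 1 Introduction

In preference elicitation, a decision maker answers $N$ pairwise queries about $d$ alternatives, and the analyst estimates a utility function from the answers. Under the BTL model with a linear-in-parameter utility, this is a logistic regression whose design is the questionnaire. Questionnaires are chosen by hand or by optimization, so a useful theory must cover arbitrary deterministic designs.

Li and Xu [17] develop such a theory over the class of parameters whose queried log odds are bounded by $\log B$. In terms of a coherence level $\mu_Q$, they bound the largest error in the queried log odds from below by a multiple of $\sqrt{\mu_Qd_\theta/N}$. The maximum likelihood estimator (MLE) matches this up to factors in $\log d$ and $B$ once $N$ is of order $\mu_Qd_\theta^2$. Below order $\mu_Qd_\theta^{3/2}$ they give no upper bound. These thresholds come from the bias of one estimator, and they do not tell us what the responses determine. We therefore ask:

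*For an arbitrary questionnaire, with no condition on its size or coherence, how accurately can the queried log odds be estimated?*

Bias also limits earlier results for general designs. The fixed-design confidence bounds of Jun et al. [14] need a quadratic burn-in. Mason et al. [19] trace it to the bias of the MLE and conjecture that a corrected estimator reduces it to $d_\theta^{4/3}$. Firth's correction [7] removes the leading bias term, and the jackknife analysis of Lin et al. [18] reaches $d_\theta^{3/2}$. Chardon et al. [4] obtain bounds for all designs, but for the likelihood ratio rather than for linear functionals. For the ranking model, sharper results use the structure of the comparison graph [5, 11, 23].

We do not expand the bias. In regression with symmetric errors and a symmetric loss, M-estimators are symmetric about the truth in any dimension [13]. Binary responses lack this symmetry, and we show that randomizing the loss creates it. The construction has three precedents. Logistic log odds minimize an exponential loss [9]. Local case-control sampling produces fair labels if its pilot equals the true parameter [8], whereas our margins need no pilot. Exponential estimating equations, which we use in a final update, are known to tolerate noise in the linear predictor [12].

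### 1.1 Main contributions

- We determine the query-wise minimax risk of every identifiable questionnaire, up to constants depending only on the dynamic range (Theorem 4.2). There is no logarithmic gap and no condition on $N$ or $\mu_Q$. We also remove the burn-in from the trace lower bound of [17] (Theorem 3.2).
- We introduce the random-margin estimator. If $\gamma\lesssim B^{-1/2}$, it is minimax in all norms simultaneously, up to such constants (Theorem 4.1 and Corollary 4.1). The condition holds when $N\gtrsim B\mu_Qd_\theta\log d$.
- We show that query-wise consistency implies that the Cramér–Rao bound is attainable (Theorem 4.3 and Corollary 4.2). The resulting sample size $d_\theta\log d_\theta$ is optimal in the worst case (Proposition 3.1).

Section 2 sets up the model, and Sections 3 and 4 give the lower and upper bounds. Section 5 concludes. Proofs are in Section 6 and Appendix A, and Appendix B states the published tools we use.

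We write $c,C$ for positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants. For a matrix, $\|\cdot\|$ is the spectral norm. For a random variable, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The vector $g$ is standard Gaussian.

## 2 Model Setup and Query Width

As in [17], we eliminate the equality constraints, and we absorb the noise scale into the query vectors. List the queries with multiplicity as $x_1,\dots,x_N\in\mathbb R^{d_\theta}$. The responses $y_i\in\{-1,1\}$ are independent, with
$$\mathbb P_\theta(y_i=y)=\omega(\eta_i(\theta))\,e^{y\eta_i(\theta)/2},\qquad \eta_i(\theta)=o_i+x_i^\top\theta,\qquad \omega(t)=\frac1{2\cosh(t/2)}.\tag{1}$$
The offsets $o_i$ are known. Two assumptions hold throughout.

**Assumption 2.1 (Identifiability).** $H:=\sum_ix_ix_i^\top\succ0$.

**Assumption 2.2 (Dynamic Range).** With $L:=\log B$, the true parameter $\theta^\star$ lies in $\Theta_B:=\{\theta:\max_i|\eta_i(\theta)|\le L\}$, and $L_0:=L-\max_i|o_i|>0$.

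In the notation of [17], $H=N\mathbf W$ and $L_0=\log(B/B_0)$. Put $\eta_i^\star=\eta_i(\theta^\star)$ and $\omega_i=\omega(\eta_i^\star)$. The total Fisher information and the efficient linear term are
$$F:=\sum_i\omega_i^2x_ix_i^\top,\qquad \Delta_{lin}:=F^{-1}\sum_i\frac{y_i-\mathbb Ey_i}{2}\,x_i .$$
Then $H/(4B)\preceq F\preceq H/4$, and $\Delta_{lin}$ has covariance $F^{-1}$.

For a norm $\rho$, the minimax risk is
$$\mathcal R^\star(\rho^2):=\inf_{\hat\theta}\sup_{\theta\in\Theta_B}\mathbb E_\theta\,\rho^2(\hat\theta-\theta).$$
Estimators may be randomized. By Jensen's inequality, this does not change the risk. The query-wise norm is $\|v\|_{Q,\infty}:=\max_i|x_i^\top v|$.

**Definition 2.1 (Query Width).** Let $\zeta\sim\mathcal N(0,H^{-1})$. The query width and the maximal leverage are
$$\gamma:=\mathbb E\|\zeta\|_{Q,\infty},\qquad h:=\max_ix_i^\top H^{-1}x_i=\frac{\mu_Qd_\theta}{N}.$$

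Both can be computed before any response is collected. There are at most $\min\{N,d^2\}$ distinct queries, so
$$\sqrt{2h/\pi}\le\gamma\le\sqrt{2h\log(2\min\{N,d^2\})}.\tag{2}$$

**Example 2.1.** Compare alternative $j$ with a reference alternative $k_j$ times, where $k_1\le\dots\le k_{d_\theta}$. Then
$$\gamma=\mathbb E\max_j|g_j|/\sqrt{k_j}\asymp\max_j\sqrt{\log(j+1)/k_j}.$$
The choices $k_j=k$ and $k_j=k\lceil\log(j+1)\rceil$ both have $h=1/k$. Their widths have orders $\sqrt{h\log d}$ and $\sqrt h$, respectively.

## 3 Lower Bounds

The first bound applies to all norms.

**Theorem 3.1.** Let $\lambda:=\min\{1,L_0/(25\gamma)\}$. For every norm $\rho$ and every estimator,
$$\sup_{\theta\in\Theta_B}\mathbb P_\theta\Big\{\rho(\hat\theta-\theta)>\tfrac\lambda5\,\mathbb E\rho(\zeta)\Big\}>\frac1{10}.$$

For quadratic losses, the factor $\lambda$ can be avoided.

**Theorem 3.2.** There is a prior on $\Theta_B$ under which every estimator satisfies
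$$\mathbb E\big(v^\top(\hat\theta-\theta)\big)^2\ge\frac{v^\top H^{-1}v}{1/4+\pi^2/L_0^2}\quad\text{for all }v.$$
In particular, $\mathcal R^\star(\|\cdot\|_2^2)\ge\operatorname{tr}(H^{-1})/(1/4+\pi^2/L_0^2)$.

For fixed $L_0$, Theorem 3.1 of [17] gives this order when $N\gtrsim\mu_Qd_\theta\log d$. Our proof uses the van Trees argument [10], with a prior adapted to the polytope $\Theta_B$. See [15] for earlier Bayesian lower bounds in generalized linear models.

The trace is not the Euclidean minimax rate of every questionnaire. The following application of moment matching [16] limits what any upper bound can achieve.

**Proposition 3.1.** Place alternatives $0,1,\dots,d_\theta$ on a path, with utilities $0,\theta_1,\dots,\theta_{d_\theta}$, and compare each adjacent pair $k$ times. Then $\mu_Q=1$, $N=kd_\theta$, and
$$\mathcal R^\star(\|\cdot\|_2^2)\ge d_\theta\,e^{-C_Bk}\operatorname{tr}(H^{-1}),$$
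where $C_B$ depends only on $B$.

These three results are proved in Section 6.1.

## 4 The Minimax Error Rate

### 4.1 The Random-Margin Estimator

Let $\phi$ be the convex $C^2$ function that vanishes on $(-\infty,0]$ and has
$$\phi''(t)=\max\{0,\min\{t,1,7-t\}\}.$$
It is a smoothed hinge loss, with $0\le\phi'\le6$ and $\phi''=1$ on $[1,6]$.

**Definition 4.1 (Random-Margin Estimator).** Draw independent exponential variables $E_1,\dots,E_N$ with mean $2$. For $I\subseteq[N]$, let
$$\tilde\theta_I:=\arg\min_{\theta\in\mathbb R^{d_\theta}}\sum_{i\in I}\phi\big(E_i-L-1-y_i\eta_i(\theta)\big),\tag{3}$$
with $\tilde\theta_I:=0$ if there is no unique minimizer. Write $\tilde\theta:=\tilde\theta_{[N]}$.

**Theorem 4.1.** Suppose $\gamma\le c/\sqrt B$. For each $\theta^\star\in\Theta_B$ there is a random vector $D$ such that:

(i) $D$ and $-D$ have the same law;

(ii) $\|v^\top D\|_{\psi_2}\lesssim\sqrt{B\,v^\top H^{-1}v}$ for all $v$;

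(iii) $\tilde\theta=\theta^\star+D$ with probability at least $1-6e^{-c/(Bh)}$.

Together with Theorem 3.1, this answers our question.

**Theorem 4.2.** For every questionnaire,
$$\min\{\gamma,L_0\}\ \lesssim\ \mathcal R^\star(\|\cdot\|_{Q,\infty}^2)^{1/2}\ \lesssim\ (1+L)\min\{\sqrt B\,\gamma,1\}.$$

For fixed $B$ and $L_0$, the minimax error thus has order $\min\{\gamma,1\}$. Along a sequence of questionnaires, uniformly consistent query-wise estimation is possible if and only if $\gamma\to0$. By Example 2.1, neither $\sqrt h$ nor $\sqrt{h\log d}$, the two rates in [17], is the answer for all designs.

**Corollary 4.1.** Suppose $\gamma\le c/\sqrt B$. For a norm $\rho$, let $r^\star(\rho)$ be the infimum of those $r$ for which some estimator has $\sup_{\theta\in\Theta_B}\mathbb P_\theta\{\rho(\hat\theta-\theta)>r\}\le1/10$. Then
$$\min\{1,L_0\}\,\mathbb E\rho(\zeta)\lesssim r^\star(\rho)\lesssim\sqrt B\,\mathbb E\rho(\zeta),$$
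and $\tilde\theta$ attains the upper bound for every $\rho$.

**Example 4.1 (Ranking).** In the ranking model, $\zeta$ is the centered Gaussian free field of the weighted comparison graph, and $h$ is the largest effective resistance across an edge. Ding, Lee and Peres [6] prove that the cover time of the random walk satisfies $t_{\rm cov}\asymp N(\mathbb E\max_j\zeta_j)^2$. Hence, for fixed $B$, the minimax entrywise error $r^\star(\|\cdot\|_\infty)$ of the centered scores has order $\sqrt{t_{\rm cov}/N}$ whenever $\gamma\le c/\sqrt B$. By (2), this covers every connected graph with at least $CB\log d$ comparisons per edge.

### 4.2 Attaining the Cramér–Rao Bound

The margins cost a factor in variance. We recover it with an update whose conditional mean is an odd function of the pilot error, so that a symmetric pilot contributes no bias.

**Definition 4.2 (One-Step Estimator).** Fix $\varepsilon\in(0,1/4]$. Assign each index independently to $I_1$, $I_2$ or $I_3$, with probabilities $\varepsilon^2$, $\varepsilon^2$ and $1-2\varepsilon^2$. Set $\hat\omega_i:=\omega(\eta_i(\tilde\theta_{I_1}))$, $\hat F:=\sum_{i\in I_3}\hat\omega_i^2x_ix_i^\top$, and
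$$\hat\theta_\varepsilon:=\tilde\theta_{I_2}+\hat F^{-1}\sum_{i\in I_3}\hat\omega_i\,y_i\,e^{-y_i\eta_i(\tilde\theta_{I_2})/2}\,x_i ,$$
with $\hat\theta_\varepsilon:=0$ if $\hat F$ is singular.

**Theorem 4.3.** Suppose $\gamma\le c\varepsilon^3/B$. For each $\theta^\star\in\Theta_B$, with probability at least $1-C\exp(-c\varepsilon^6/(B^2h))$,
$$\hat\theta_\varepsilon-\theta^\star=\Delta_{lin}+R .$$
Here $R$ is a centered random vector such that, for all $v$,
$$\mathbb E(v^\top R)^2\lesssim\varepsilon^2v^\top F^{-1}v,\qquad\|v^\top R\|_{\psi_2}\lesssim\varepsilon\sqrt{B\,v^\top F^{-1}v}.$$

Unlike the expansion of the MLE in [17, Theorem 4.2], this one has no bias term.

**Corollary 4.2.**

(i) Let $B$ be fixed, $\gamma\to0$ and $\varepsilon=\gamma^{1/4}$. For any sequences $\theta^\star\in\Theta_B$ and $v\ne0$, the ratio $v^\top(\hat\theta_\varepsilon-\theta^\star)/\sqrt{v^\top F^{-1}v}$ converges in law to $\mathcal N(0,1)$.

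(ii) Let $\bar\theta$ equal $\hat\theta_\varepsilon$ if $\max_i|\eta_i(\hat\theta_\varepsilon)|\le L+1$, and $0$ otherwise. If $N\ge C\varepsilon^{-6}B^2\mu_Qd_\theta\log(2N)$, then for all $\theta^\star\in\Theta_B$,
$$\mathbb E(\bar\theta-\theta^\star)(\bar\theta-\theta^\star)^\top\preceq(1+C\varepsilon)F^{-1}.$$

**Remark 4.1.** For fixed $B$, $\mu_Q$ and $\varepsilon$, part (ii) needs order $d_\theta\log d_\theta$ responses. By Proposition 3.1, no estimator has this guarantee with $o(d_\theta\log d_\theta)$ responses, even if $1+C\varepsilon$ is replaced by an arbitrary constant. The Euclidean guarantee for the MLE in [17] loses a factor $\log d_\theta$ and needs between $d_\theta^{3/2}$ and $d_\theta^2$ responses, up to logarithms.

The results of this section are proved in Sections 6.2 and 6.3.

## 5 Concluding Remarks

One computable number, the query width, determines the query-wise minimax error of a questionnaire. When it is small, the BTL model has the same minimax rates as a Gaussian linear model in every norm.

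Several questions remain. Our estimators use the value of $B$, and our minimax bounds do not identify the exact dependence on $B$ for a given design. When $\gamma$ is large, Theorem 3.2 and Proposition 3.1 show that the Euclidean risk is at least of the order of the trace and can be much larger, but we do not characterize it. Finally, the absolute constants in our proofs are large, and we have not compared the estimators numerically with the MLE.

## 6 Proofs of Main Results

Except in the proof of Proposition 3.1, we change coordinates so that $H=\mathbf I$. Then $\zeta=g$ and $\|x_i\|_2^2\le h\le\pi\gamma^2/2$.

### 6.1 Proofs of Lower Bounds

**Proof of Theorem 3.1.** A standard logistic variable has the law of $sZ$, where $Z$ is standard normal and $s>0$ is independent of $Z$ [2]. Thus
$$\frac1{4\cosh^2(t/2)}=\mathbb E\,\frac{e^{-t^2/(2s^2)}}{s\sqrt{2\pi}}.$$
Subtract both sides from their value at $0$, divide by $t^2$, and let $t\to0$. Monotone convergence gives $\mathbb Es^{-3}=\sqrt{2\pi}/8$, so $\mathbb Es^{-2}<1/2$.

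Draw $\theta\sim\mathcal N(0,\lambda^2\mathbf I)$ and generate $y_i$ as the sign of $\eta_i(\theta)+s_iZ_i$. Reveal all $s_i$ and all $\eta_i(\theta)+s_iZ_i$ to the estimator. The posterior is then Gaussian, with precision
$$J=\lambda^{-2}\mathbf I+\sum_is_i^{-2}x_ix_i^\top,\qquad \mathbb EJ\preceq\tfrac32\lambda^{-2}\mathbf I .$$
Let $V=\rho(J^{-1/2}g)$, with $g$ independent of $J$, and let $m=\mathbb E\rho(g)$. By Lemma B.1(ii), $\mathbb P\{\rho(\hat\theta-\theta)>r\}\ge\mathbb P\{V>r\}$ for all $r$.

For a unit vector $u$, Jensen's inequality gives $\mathbb E\,u^\top J^{-1/2}u\ge(\mathbb E\,u^\top Ju)^{-1/2}$. Hence $\mathbb EJ^{-1/2}\succeq\lambda\sqrt{2/3}\,\mathbf I$. Also $J^{-1}\preceq\lambda^2\mathbf I$. By Lemma B.1(i) and (iii),
$$\mathbb EV\ge\mathbb E\rho\big((\mathbb EJ^{-1/2})g\big)\ge\sqrt{2/3}\,\lambda m,\qquad\mathbb EV^2\le(1+\pi/2)\lambda^2m^2 .$$
The Paley–Zygmund inequality yields
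$$\mathbb P\{V>\lambda m/5\}\ge\mathbb P\{V>\mathbb EV/4\}\ge\frac9{16}\cdot\frac{2/3}{1+\pi/2}>0.14 .$$
Finally, Markov's inequality gives $\mathbb P\{\theta\notin\Theta_B\}\le\lambda\gamma/L_0\le0.04$. Subtracting this probability proves the claim. ∎

**Proof of Theorem 3.2.** Let $a=\pi/(2L_0)$ and $K=\{\theta:\|\theta\|_{Q,\infty}\le L_0\}\subseteq\Theta_B$. Take the prior
$$\varpi(\theta)\propto\mathbf 1_K(\theta)\prod_i\cos^2(a\,x_i^\top\theta).$$
It has compact support and a Lipschitz gradient, so $\int\nabla^2\varpi=0$. Its information matrix is therefore
$$J_\varpi=-\mathbb E\nabla^2\log\varpi=2a^2\sum_i\mathbb E[\sec^2(a\,x_i^\top\theta)]\,x_ix_i^\top .$$

Fix $i$ with $x_i\neq0$. The density of $t=x_i^\top\theta$ on $[-L_0,L_0]$ is $\cos^2(at)f(t)$, where $f$ is a marginal of an even log-concave function. By Prékopa's theorem $f$ is even and log-concave, hence nonincreasing in $|t|$. So is $\cos^2(at)$, and Chebyshev's integral inequality gives $1=\int\cos^2(at)f\ge\frac12\int f$. Thus $\mathbb E\sec^2(at)=\int f\le2$, and $J_\varpi\preceq(\pi^2/L_0^2)\mathbf I$.

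For a unit vector $v$, let $U=v^\top\nabla_\theta\log(\varpi(\theta)\mathbb P_\theta(y))$. Integration by parts gives $\mathbb E[v^\top(\hat\theta-\theta)U]=1$, while $\mathbb EU^2\le1/4+\pi^2/L_0^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Proposition 3.1.** Let $n\in\{k+1,k+2\}$ be odd, and let $b=B/(1+B)-1/2$. Give weight $2^{1-n}\binom nl$ to the choice probability $1/2+lb/n$, for $0\le l\le n$. The even values of $l$ define a distribution $\nu_0$, and the odd values define $\nu_1$. Their difference is a multiple of an $n$-th finite difference, so their moments agree up to order $k$.

On $[1/2,1)$, the $n$-th derivative of the logit function is at least $2^n(n-1)!$. The mean log odds $m_0,m_1$ under $\nu_0,\nu_1$ therefore satisfy
$$\beta:=|m_0-m_1|\ge2^{1-n}(b/n)^n\,2^n(n-1)!\ge(2/n)(b/e)^n .$$

Draw the edge probabilities independently from $\nu_a$. Both resulting priors are supported on $\Theta_B$, and they induce the same law of the responses. So $\mathbb E\hat\theta_j$ is the same under both, whereas $\mathbb E\theta_j=jm_a$. By Jensen's inequality, the average of the two Bayes risks is at least $\sum_jj^2\beta^2/4\ge d_\theta^3\beta^2/12$. Since $\operatorname{tr}(H^{-1})=\sum_jj/k\le d_\theta^2$, the claim follows. ∎

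### 6.2 Proofs for the Random-Margin Estimator

Let $T_i:=E_i-L-1-y_i\eta_i^\star$ be the argument of $\phi$ at the true parameter. The following identity is the reason for the exponential margins.

**Lemma 6.1 (Fair Signs).** We have $\mathbb P\{T_i>-1\}\ge1/B$. Given $T_i>-1$, the response $y_i$ is a fair sign independent of $T_i$, and $T_i+1$ is exponential with mean $2$.

*Proof.* Let $t>-1$ and $y=\pm1$. Then $t+L+1+y\eta_i^\star>0$, so by (1) the joint density of $(y_i,T_i)$ at $(y,t)$ is
$$\omega_ie^{y\eta_i^\star/2}\cdot\tfrac12e^{-(t+L+1+y\eta_i^\star)/2}=\tfrac12\,\omega_iB^{-1/2}e^{-(t+1)/2}.$$
This does not depend on $y$, and its total mass is $2\omega_iB^{-1/2}\ge1/B$. ∎

Let $I$ contain each index independently with probability $\alpha\in(0,1]$, and put $q=\alpha/B$. Define the active set $A=\{i\in I:T_i>-1\}$, and let $\mathcal F$ be the $\sigma$-field generated by $I$, $A$ and $(T_i)_{i\in A}$. By Lemma 6.1, given $\mathcal F$, the vector $y=(y_i)_{i\in A}$ is uniform on $\{-1,1\}^A$. Write $y^{(i)}$ for $y$ with coordinate $i$ flipped.

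**Lemma 6.2 (Symmetric Surrogate).** Let $\tau\in(0,1/2]$ and $\gamma\le c\tau\sqrt q$. There is an $\mathcal F$-measurable odd map $D:\{-1,1\}^A\to\mathbb R^{d_\theta}$ with the following properties.

(i) For every $y$, the vectors $\delta_i=D(y^{(i)})-D(y)$ and the matrix $\mathbf D=[\delta_i]_{i\in A}$ satisfy $\|\delta_i\|_2\lesssim\sqrt h/q$ and $\|\mathbf D\|\lesssim q^{-1/2}$.

(ii) $\|v^\top D(y)\|_{\psi_2}\lesssim q^{-1/2}\|v\|_2$ for all $v$.

(iii) With probability at least $1-6e^{-cq\tau^2/h}$, both $\|D(y)\|_{Q,\infty}\le\tau$ and $\tilde\theta_I=\theta^\star+D(y)$ hold.

*Proof.* **STEP 1: Construction.** Let $S=\{i\in A:3\le T_i\le4\}$. By Lemma 6.1,
$$\mathbb P\{i\in A\}\ge q,\qquad\mathbb P\{i\in S\mid i\in A\}=e^{-2}-e^{-5/2}>1/20 .$$
Write $G_A=\sum_{i\in A}x_ix_i^\top$, and define $G_S$ likewise. Apply Lemma A.1 to the indicators of $A$ and of $S$. This gives an event $\mathcal G\in\mathcal F$, of probability at least $1-4e^{-cq/h}$, on which
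$$G_A\succeq(q/2)\mathbf I,\qquad G_S\succeq G_A/60.\tag{4}$$
Off $\mathcal G$, set $D\equiv0$.

Let $\chi$ be the even $C^2$ function that vanishes on $[-1,1]$ and has $\chi''(z)=\min\{(|z|-1)_+,1\}$. On $\mathcal G$, define
$$\mathcal L_y(\Delta)=\sum_{j\in A}f_j(x_j^\top\Delta),\qquad f_j(z)=\phi(T_j-y_jz)+\chi(z).$$
Each $f_j$ is convex, and $f_j''$ is $2$-Lipschitz. For $j\in S$ we have $f_j''\ge1$ everywhere, since $T_j-y_jz\in[1,6]$ when $|z|\le2$ and $\chi''(z)=1$ otherwise. Hence $\nabla^2\mathcal L_y\succeq G_A/60$ everywhere, for every $y$. Let $D(y)$ be the unique minimizer of $\mathcal L_y$. Since $\mathcal L_{-y}(\Delta)=\mathcal L_y(-\Delta)$, the map $D$ is odd.

**STEP 2: Flipping a sign.** Work on $\mathcal G$. Put $\tilde x_j=G_A^{-1/2}x_j$, $\tilde\delta_i=G_A^{1/2}\delta_i$ and $\tilde{\mathbf D}=G_A^{1/2}\mathbf D$. The matrix $\tilde X=[\tilde x_j]_{j\in A}$ has orthonormal rows, and $\|\tilde x_j\|_2^2\le\tilde h:=2h/q$.

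The losses $\mathcal L_y$ and $\mathcal L_{y^{(i)}}$ differ in one $\phi$-term, and $0\le\phi'\le6$. Since $D(y)+\delta_i$ minimizes $\mathcal L_{y^{(i)}}$,
$$\nabla\mathcal L_y(D(y)+\delta_i)=c_ix_i\quad\text{for some }|c_i|\le12.\tag{5}$$
Strong convexity gives $\|\tilde\delta_i\|_2\le720\sqrt{\tilde h}$.

Expand the left side of (5) at $D(y)$, and collect the equations over $i\in A$:
$$\big[G_A^{-1/2}\nabla^2\mathcal L_y(D(y))G_A^{-1/2}\big]\tilde{\mathbf D}=\tilde X\big(\operatorname{diag}(c_i)-\mathbf K\big),\qquad|\mathbf K_{ji}|\le(\tilde x_j^\top\tilde\delta_i)^2 .$$
The absolute column sums of $\mathbf K$ are at most $\max_i\|\tilde\delta_i\|_2^2$. Its absolute row sums are at most $\tilde h\|\tilde{\mathbf D}\|^2$. By the Schur test, $\|\mathbf K\|$ is at most the geometric mean of these two bounds, so $\|\mathbf K\|\le720\tilde h\|\tilde{\mathbf D}\|$. Therefore
$$\|\tilde{\mathbf D}\|\le60\big(12+720\tilde h\|\tilde{\mathbf D}\|\big).$$
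We have $\tilde h\le\pi\gamma^2/q\le1/86400$ when $c$ is small enough, and then $\|\tilde{\mathbf D}\|\le1440$. Together with (4), this proves (i).

**STEP 3: Concentration and localization.** Given $\mathcal F$, the function $v^\top D(y)$ is odd, so it has mean zero. By (i), $\sum_i(v^\top\delta_i)^2\lesssim\|v\|_2^2/q$. Lemma B.4 now gives (ii).

By (ii) and Lemma B.2(ii), $\|D(y)\|_{Q,\infty}\le Cq^{-1/2}(\gamma+u\sqrt h)$ with probability at least $1-2e^{-u^2}$. Taking $u$ to be a small multiple of $\tau\sqrt{q/h}$ makes this at most $\tau$. Suppose that this event and $\mathcal G$ both occur.

At $\theta^\star+\Delta$, the objective in (3) is $\sum_{i\in I}\phi(T_i-y_ix_i^\top\Delta)$. On the open set $\{\|\Delta\|_{Q,\infty}<1\}$, its terms with $i\notin A$ vanish, and so do the $\chi$-terms of $\mathcal L_y$. The two objectives therefore agree on this set. Thus $\theta^\star+D(y)$ is a strict local minimizer of the convex objective (3), and hence its unique minimizer. This proves (iii). ∎

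**Proof of Theorem 4.1.** Apply Lemma 6.2 with $\alpha=1$ and $\tau=1/2$. The vector $D(y)$ is symmetric because $D$ is odd and $y$ is conditionally uniform. ∎

**Proof of Theorem 4.2.** Theorem 3.1 with $\rho=\|\cdot\|_{Q,\infty}$ bounds the risk below by $(\lambda\gamma)^2/250$, and $\lambda\gamma=\min\{\gamma,L_0/25\}$.

If $\gamma>c/\sqrt B$, use the estimator $0\in\Theta_B$, whose error is at most $2L$. Otherwise, project $\tilde\theta$ onto $\Theta_B$ in the norm $\|\cdot\|_{Q,\infty}$. This at most doubles the error and caps it at $2L$. By Theorem 4.1 and Lemma B.2(ii), the risk is at most
$$4\,\mathbb E\|D\|_{Q,\infty}^2+24L^2e^{-c/(Bh)}\lesssim B\gamma^2+L^2Bh\lesssim(1+L)^2B\gamma^2 .\qquad∎$$

**Proof of Corollary 4.1.** The lower bound follows from Theorem 3.1, since $\gamma\le1/25$. For the upper bound, apply Lemma B.2(ii) to the dual unit ball of $\rho$ and use Lemma B.1(iii). This gives $\rho(D)\lesssim\sqrt B\,\mathbb E\rho(g)$ with probability at least $0.95$. When $c$ is small, the event in Theorem 4.1(iii) also has probability at least $0.95$. ∎

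### 6.3 Proofs for the One-Step Estimator

**Proof of Theorem 4.3.** Put $\alpha=\varepsilon^2$, $q=\alpha/B$ and $\tau=\varepsilon^2/\sqrt B$. Then $\tau\sqrt q=\varepsilon^3/B$ and $\tau/\sqrt q=\varepsilon$. Define
$$u_i=\omega_iF^{-1/2}x_i,\qquad\xi_i=\frac{y_i-\mathbb Ey_i}{2\omega_i}=y_ie^{-y_i\eta_i^\star/2}.$$
We have $\sum_iu_iu_i^\top=\mathbf I$ and $F^{1/2}\Delta_{lin}=\sum_i\xi_iu_i$. The $\xi_i$ are independent and centered, with variance $1$ and $|\xi_i|\le\sqrt B$.

**STEP 1: Decomposition.** Let $D$ be the surrogate of Lemma 6.2 for $I_2$, and put $z_i=x_i^\top D$. Consider the events
$$\begin{aligned}
\Omega_0&=\Big\{\textstyle\sum_{i\notin I_3}u_iu_i^\top\preceq3\alpha\mathbf I\Big\},\\
\Omega_1&=\Omega_0\cap\{\|\tilde\theta_{I_1}-\theta^\star\|_{Q,\infty}\le\tau\},\\
\Omega_2&=\Omega_1\cap\{\tilde\theta_{I_2}=\theta^\star+D,\ \|D\|_{Q,\infty}\le\tau\}.
\end{aligned}$$
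Apply Lemma A.1 to the weights $\omega_i^2\mathbf 1\{i\notin I_3\}$, whose means are at least $q/2$. Apply Lemma 6.2(iii) to $I_1$ and to $I_2$. Together these give $\mathbb P(\Omega_2)\ge1-Ce^{-c\varepsilon^6/(B^2h)}$.

Let $r_i=\hat\omega_i/\omega_i$, $b_i=\hat\omega_i/\omega(\eta_i^\star+z_i)$, and on $\Omega_1$ let
$$M=F^{1/2}\hat F^{-1}F^{1/2}=\Big(\sum_{i\in I_3}r_i^2u_iu_i^\top\Big)^{-1}.$$
Since $|(\log\omega)'|\le1/2$, we have $|r_i-1|\lesssim\tau$ and $\|M-\mathbf I\|\lesssim\varepsilon^2$ on $\Omega_1$. On $\Omega_2$ we also have $|b_i-1|\lesssim\tau$.

For any number $z$,
$$y_ie^{-y_i(\eta_i^\star+z)/2}=-2\omega_i\sinh(z/2)+\frac{\omega_i\xi_i}{\omega(\eta_i^\star+z)},\tag{6}$$
because both sides have the same mean and the same increment between $y_i=-1$ and $y_i=1$.

Let $s$ be the odd function with $s'(z)=\cosh(\min\{|z|,\tau\}/2)$. It equals $2\sinh(z/2)$ on $[-\tau,\tau]$. Set $\psi_i(z)=r_i^2z-r_is(z)$. Substitute (6) and $D=\hat F^{-1}\sum_{i\in I_3}\hat\omega_i^2z_ix_i$ into Definition 4.2. On $\Omega_2$, this gives
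$$F^{1/2}(\hat\theta_\varepsilon-\theta^\star-\Delta_{lin})=R_0+R_1+R_2,$$
where
$$R_0=-\mathbf 1_{\Omega_0}\sum_{i\notin I_3}\xi_iu_i,\qquad R_1=\mathbf 1_{\Omega_1}M\sum_{i\in I_3}\omega_i\psi_i(z_i)u_i,\qquad R_2=\mathbf 1_{\Omega_2}\sum_{i\in I_3}\xi_i(b_iM-\mathbf I)u_i .$$
Define $R=F^{-1/2}(R_0+R_1+R_2)$ on the whole sample space, and fix a unit vector $v$.

**STEP 2: The noise terms.** Given the split, $v^\top R_0$ is a linear combination of the $\xi_i$ whose squared coefficients sum to at most $3\varepsilon^2$. Given the split and all variables indexed by $I_1\cup I_2$, the same holds for $v^\top R_2$, with sum $O(\varepsilon^4)$. Both terms are therefore centered, with variance $O(\varepsilon^2)$. By Hoeffding's inequality, their sub-Gaussian norms are $O(\varepsilon\sqrt B)$.

**STEP 3: The drift term.** Condition on the split, on all variables indexed by $I_1$, and on the $\sigma$-field $\mathcal F$ of $I_2$. This fixes $\Omega_1$, $M$ and the $\psi_j$, and it leaves the active signs $y$ of $I_2$ uniform. On $\Omega_1$,
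$$v^\top R_1=\Phi(y):=\sum_{j\in I_3}a_j\psi_j(x_j^\top D(y)),\qquad a_j=\omega_jv^\top Mu_j,\qquad\|a\|_2\lesssim1 .$$
The function $\Phi$ is odd, so it has mean zero. Each $\psi_j'$ is bounded by $C\tau$ and is $C\tau$-Lipschitz. Hence
$$\Phi(y^{(i)})-\Phi(y)=\Big(\sum_ja_j\psi_j'(z_j)x_j\Big)^{\!\top}\delta_i+\sum_ja_j\mathbf K'_{ji},\qquad|\mathbf K'_{ji}|\lesssim\tau(x_j^\top\delta_i)^2 .$$
The vector in parentheses has norm $O(\tau)$. By the Schur test and Lemma 6.2(i),
$$\|\mathbf K'\|\lesssim\tau\max_i\|\delta_i\|_2\,\sqrt h\,\|\mathbf D\|\lesssim\tau(h/q)\|\mathbf D\|\lesssim\tau\|\mathbf D\| .$$
Thus $\sum_i(\Phi(y^{(i)})-\Phi(y))^2\lesssim\tau^2/q=\varepsilon^2$. Lemma B.4 gives $\|v^\top R_1\|_{\psi_2}\lesssim\varepsilon$. Adding the three terms proves the theorem. ∎

**Proof of Corollary 4.2.** (i) The hypothesis of Theorem 4.3 holds eventually. Its failure probability tends to zero because $h\lesssim\gamma^2$, and the normalized remainder has variance $O(\varepsilon^2)$. Since $|\xi_i|\,\|u_i\|_2\le B\sqrt h\to0$, Lindeberg's theorem applies to $\Delta_{lin}$.

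(ii) By (2), Theorem 4.3 applies. We have $\|x_i^\top(\Delta_{lin}+R)\|_{\psi_2}\lesssim B\sqrt h$ for each $i$. When $C$ is large, a union bound therefore gives $\bar\theta-\theta^\star=\Delta_{lin}+R$ outside an event of probability at most $N^{-3}$. On that exceptional event, use
$$\|\bar\theta-\theta^\star\|_2^2=\sum_i\big(x_i^\top(\bar\theta-\theta^\star)\big)^2\le N(2L+1)^2\le N^2 .$$
Since $F^{-1}\succeq\mathbf I$, the mean squared error in direction $v$ is at most $\big((1+C\varepsilon)^2+N^{-1}\big)v^\top F^{-1}v$. Finally, $N^{-1}\le\varepsilon$. ∎

## Appendix A Proofs of Auxiliary Results

The usual matrix Chernoff bound [21] needs $h\log d_\theta$ to be small. The following version needs only a small query width.

**Lemma A.1.** Let $H=\mathbf I$, and let $w_i\in[0,1]$ be independent with $\mathbb Ew_i\ge q$. Put $G=\sum_i(\mathbb Ew_i)x_ix_i^\top$. If $\gamma^2\le cq$, then with probability at least $1-2e^{-q/(32h)}$,
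$$\tfrac12G\preceq\sum_iw_ix_ix_i^\top\preceq\tfrac32G .$$

*Proof.* Let $\tilde x_i=G^{-1/2}x_i$. Since $G\succeq q\mathbf I$, we have $\|\tilde x_i\|_2^2\le h/q$. By Lemma B.1(i), $\mathbb E\max_i|\tilde x_i^\top g|\le\gamma/\sqrt q$.

Take the vectors $t_k$ of Lemma B.2(i) for the set $\{\tilde x_i\}$. Choose an orthonormal basis $(e_k)$ such that $t_k$ lies in the span of the first $\min\{k,d_\theta\}$ basis vectors. Let $\Sigma_0=\sum_k\log(k+1)e_ke_k^\top$. Then $t_k^\top\Sigma_0t_k\le C_0\gamma^2/q$ for an absolute constant $C_0$, and by convexity the same bound holds for each $\tilde x_i$. Set
$$\Sigma=\frac{q}{2C_0\gamma^2}\Sigma_0+\frac q{2h}\mathbf I,\qquad X_i=w_i\,\Sigma^{1/2}\tilde x_i\tilde x_i^\top\Sigma^{1/2}.$$
Then $0\preceq X_i\preceq\mathbf I$ and $\sum_i\mathbb EX_i=\Sigma$. In particular, $\log\mathbb Ee^{tX_i}\preceq(e^t-1)\mathbb EX_i$ for real $t$.

For $t=\pm1/4$, apply Lemma B.3 with one additional deterministic summand:
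$$\mathbb E\operatorname{tr}\exp\Big(t\sum_iX_i-t\Sigma-\tfrac18\Sigma\Big)\le\operatorname{tr}\exp\big((e^t-1-t-\tfrac18)\Sigma\big)\le\operatorname{tr}e^{-\Sigma/16}.$$
When $c$ is small,
$$\operatorname{tr}e^{-\Sigma/16}\le e^{-q/(32h)}\sum_{k\ge1}(k+1)^{-q/(32C_0\gamma^2)}\le e^{-q/(32h)}.$$
If either conclusion fails, then for one sign of $t$ the matrix $t\sum_iX_i-t\Sigma-\Sigma/8$ has a positive eigenvalue. Its trace exponential then exceeds $1$, and Markov's inequality finishes the proof. ∎

## Appendix B Supporting Lemmas

**Lemma B.1 (Gaussian Facts).** Let $Z,Z'$ be centered Gaussian vectors, and let $\rho$ be a norm.

(i) If $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for convex $f$.

(ii) (Anderson [1]) $\mathbb P\{\rho(Z-a)\le r\}\le\mathbb P\{\rho(Z)\le r\}$ for all $a$ and $r$.

(iii) The dual unit ball of $\rho$ has Euclidean radius at most $\sqrt{\pi/2}\,\mathbb E\rho(g)$. Hence, by the Gaussian Poincaré inequality, $\mathbb E\rho(g)^2\le(1+\pi/2)(\mathbb E\rho(g))^2$.

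**Lemma B.2 (Talagrand; [20, Chapter 2], [22, Section 8.6]).** Let $\mathcal T\subset\mathbb R^n$ be bounded, and put $\gamma(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|t^\top g|$.

(i) If $\mathcal T$ is finite, it lies in the closed convex hull of $0$ and a sequence $t_1,t_2,\dots$ with $\|t_k\|_2\le C\gamma(\mathcal T)/\sqrt{\log(k+1)}$.

(ii) If $Z$ is centered and $\|v^\top Z\|_{\psi_2}\le K\|v\|_2$ for all $v$, then for $u\ge0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{t\in\mathcal T}|t^\top Z|\le CK\Big(\gamma(\mathcal T)+u\sup_{t\in\mathcal T}\|t\|_2\Big).$$

**Lemma B.3 ([21, Lemma 3.4]).** Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$.

**Lemma B.4 ([3, Theorem 5.3]).** Suppose $f:\{-1,1\}^n\to\mathbb R$ satisfies $\sum_i(f(y^{(i)})-f(y))^2\le V$ for every $y$. For uniform $y$, we have $\mathbb P\{|f(y)-\mathbb Ef|>t\}\le2e^{-t^2/V}$.
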